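\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,titlesec,indentfirst}
\usepackage[top=25.4mm,bottom=25.4mm,left=27.7mm,right=27.8mm]{geometry}
\titleformat{\section}{\bfseries}{\thesection .}{0.5em}{}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\title{\Large A converse of the Hansen--Richard theorem for convex risk measures}
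\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\rule[0.5pt]{\textwidth}{0.6pt}\\
\textbf{Abstract}\\
Hansen and Richard proved that every return on the unconditional mean--variance frontier lies on the conditional mean--variance frontier. This paper determines all convex deviation measures, and hence all risk averse convex risk measures, that can replace variance in this theorem. They are exactly the increasing transforms of variance and of the centered exponential moments. We assume neither law invariance nor smoothness, and the conditional measure may be chosen freely. It follows that a risk averse convex risk measure obeys the Hansen--Richard theorem if and only if it ranks returns of equal mean as an entropic risk measure does. No such measure is finite on all of $L^p$, so monotone mean--variance and expected shortfall are excluded, however they are updated. The classification hardly changes if the theorem is required only in arbitrage--free markets with a binary signal, two risky assets and zero interest: only the worst--case and best--case deviations are added. For law invariant measures, a single information structure already forces the conclusion.

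\noindent\rule[0.5pt]{\textwidth}{0.6pt}

\section{Introduction}

In the portfolio theory of Markowitz \cite{M52}, an investor minimizes variance for a prescribed mean. Hansen and Richard \cite{HR87} let the investor observe a $\sigma$--algebra $\F$ before trading. There are then two frontiers, one defined by conditional moments and one by unconditional moments, and they proved that the unconditional frontier is contained in the conditional one. Thus a strategy that is efficient for an uninformed evaluator is also efficient for the informed manager who carries it out. This inclusion underlies the use of conditioning information in portfolio selection \cite{FS01}. Its multiperiod counterpart is studied under the name of time consistency in efficiency \cite{CLWZ12}.

Since the mean--variance criterion is not monotone, variance is now often replaced by a coherent or convex risk measure \cite{ADEH99,FS02,FRG02}, or by a general deviation measure \cite{RUZ06}. Filipovi\'c, Kupper and Vogelpoth \cite{FKV12} developed conditional convex risk measures on conditional $L^p$--spaces. Guo \cite{Guo19} put these measures in the place of conditional variance in the problem of Hansen and Richard, as a step towards dynamic portfolio selection. He obtained optimality, existence and uniqueness results, in particular for the monotone mean--variance measure of \cite{MMRT09} and for the entropic measure. His results concern the conditional problem alone. They leave open for which risk measures the two problems are still related as they are for variance.

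Much is known about a different requirement, the time consistency $\rho(x)=\rho(-\rho_\F(x))$ of a risk measure on all positions. Kupper and Schachermayer \cite{KS09} showed that under law invariance it leaves only the entropic family; see \cite{F14,BPS26} for two--period versions. Cohen \cite{C10} and Berton, Doldi and Maggis \cite{BDM24} replaced law invariance by consistency with every $\sigma$--algebra. For deviation measures, additive recursions modelled on the conditional variance formula are studied in \cite{PS17,S18,HW26}. Kov\'a\v{c}ov\'a and Rudloff \cite{KR21} obtained a Bellman principle for the mean--risk problem by starting from a time consistent risk measure. The Hansen--Richard property involves no such identity. It concerns only optimal portfolios, and it allows the target mean to be revised when information arrives. For example, a proper mixture of expected loss and entropic risk has this property and is not time consistent.

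Our aim is to characterize the Hansen--Richard property. Let $D$ be a convex deviation measure, such as $D=\rho+E$ for a risk averse convex risk measure $\rho$. We ask whether for each $\F$ there is \emph{some} conditional deviation measure, the same for all markets, whose frontier contains that of $D$. Theorem \ref{t2} shows that this holds if and only if $D(x)$ is an increasing transform of
\[
\operatorname{Var}(x)\qquad\text{or of}\qquad E\big[e^{-\gamma(x-E[x])}\big]\quad\text{for some }\gamma\neq0 .
\]
In particular, law invariance is a consequence of the property. The main step is Theorem \ref{t1}, which uses only arbitrage--free markets with a binary signal, two risky assets and zero interest. In these markets the limiting cases $\gamma=\pm\infty$ are the only further solutions. Theorem \ref{t3} shows that one $\sigma$--algebra suffices when $D$ is law invariant. Corollary \ref{c} then separates the two examples of \cite{Guo19}: entropic risk has the property, and no way of updating monotone mean--variance gives it the property.

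The closest earlier result in spirit is due to Csisz\'ar \cite{Cs91}, who derived additive objective functions from a locality axiom for continuous single--valued selection rules under linear constraints. In his setting the constraints on separate blocks of states can be varied freely. Here the interest rate is constant and arbitrage is excluded, so wealth cannot be moved freely between the outcomes of the signal. Our test markets therefore give information only about payoffs whose conditional mean is nearly constant. Moreover, $D$ may have corners and flat pieces. We first show that the deviation of a sum of disjoint centered payoffs depends only on the deviations of the summands. This leads to a semigroup, an idea that goes back to Bohnenblust's characterization of $L^p$--spaces \cite{B40}. Small shifts of the conditional mean then identify $D$. The recovery of level sets from optimal choices is in the spirit of Mas-Colell \cite{MC77}. Quadratic and linear--plus--exponential functions also occur, within expected utility theory, in Bell's analysis of risk and return \cite{B95}.

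There are three further sections. Section \ref{s2} collects definitions and tools. Section \ref{s3} introduces the two frontiers and derives two consequences of the Hansen--Richard property in which markets no longer appear. Section \ref{s4} states and proves the main results.

\section{Some fundamentals on deviation measures and convex functions}\label{s2}

We fix an atomless probability space $(\Omega,\mathcal E,P)$ and $1\le p<\infty$, and write $L^p=L^p(\mathcal E)$. For a $\sigma$--subalgebra $\F$, let $L^0(\F)$ be the algebra of real $\F$--measurable random variables, and let $\bar L^0_+(\F)$ consist of the $\F$--measurable random variables with values in $[0,\infty]$. The $L^0(\F)$--module
\[
L^p_\F=\{x\in L^0(\mathcal E):|||x|||_p:=E[|x|^p\,|\,\F]^{1/p}<\infty\text{ a.s.}\}
\]
carries the topology in which $x_n\to x$ means $|||x_n-x|||_p\to0$ in probability \cite{HR87,Guo19}. A random variable is simple if it takes finitely many values. We write $\X$ for the space of simple random variables with mean zero. The support of $x$ is the event $(x\ne0)$, and $x,z$ are disjoint if $xz=0$. All partitions are finite and consist of non-null events.

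\begin{definition}[cf.\ \cite{RUZ06}]\label{dev}
A function $D:L^p\to[0,\infty]$ is a \emph{deviation measure} if
\begin{enumerate}[(1)]
\item $D$ is convex, lower semicontinuous and finite on $L^\infty$;
\item $D(x+m)=D(x)$ for $m\in\R$, and $D(x)=0$ iff $x$ is constant;
\item every $x\in L^p$ is the limit in $L^p$ of bounded $x_n$ with $D(x_n)\to D(x)$.
\end{enumerate}
\end{definition}

By (1), $D$ is continuous on $L^\infty$ for the supremum norm. Condition (3) serves only to pass from bounded to unbounded payoffs. It is automatic if $D$ is real valued, since $D$ is then continuous on $L^p$. It is also automatic if $D$ is law invariant, by Proposition \ref{known}(1) below. For nonzero $x\in\X$, the map $\lambda\mapsto D(\lambda x)$ is an increasing homeomorphism of $[0,\infty)$.

\begin{definition}\label{cdev}
A map $D_\F:L^p_\F\to\bar L^0_+(\F)$ is a \emph{conditional deviation measure} if
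\begin{enumerate}[(1)]
\item $D_\F(\xi x+(1-\xi)y)\le\xi D_\F(x)+(1-\xi)D_\F(y)$ for $\xi\in L^0(\F)$ with $0\le\xi\le1$, where $0\cdot\infty=0$;
\item $D_\F(x+m)=D_\F(x)$ for $m\in L^0(\F)$, and $D_\F(x)<\infty$ a.s.\ for $x\in L^\infty$;
\item $D_\F(x)$ vanishes exactly where $E[\,|x-E[x|\F]|\;|\,\F]$ vanishes.
\end{enumerate}
\end{definition}

Taking indicators for $\xi$ in (1) shows that $D_\F$ is local: if $x=y$ on $A\in\F$, then $D_\F(x)=D_\F(y)$ on $A$.

\begin{example}
Put $\varphi_0(t)=t^2/2$ and $\varphi_\gamma(t)=(e^{-\gamma t}-1+\gamma t)/\gamma^2$ for real $\gamma\neq0$. Define
\begin{align*}
\Delta_\gamma(x|\F)&=E[\varphi_\gamma(x-E[x|\F])\,|\,\F]\qquad(\gamma\in\R),\\
\Delta_{+\infty}(x|\F)&=E[x|\F]-\essinf(x|\F),\qquad \Delta_{-\infty}(x|\F)=\Delta_{+\infty}(-x|\F),
\end{align*}
where $\essinf(x|\F)$ is the largest $\F$--measurable minorant of $x$, possibly $-\infty$. These are conditional deviation measures. For trivial $\F$ they give law invariant deviation measures $\Delta_\gamma$. We say that a deviation measure $D$ is \emph{of type $\gamma$} if $D=g\circ\Delta_\gamma$ for an increasing homeomorphism $g$ of $[0,\infty]$.
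\end{example}

\begin{example}\label{risk}
A convex risk measure is a decreasing, convex and lower semicontinuous function $\rho:L^p\to(-\infty,\infty]$ with $\rho(0)=0$ and $\rho(x+m)=\rho(x)-m$ for $m\in\R$. We call it \emph{risk averse} if $\rho+E$ is a deviation measure. For real valued or law invariant $\rho$, this just means that $\rho(x)>-E[x]$ for nonconstant $x$.

The entropic risk measure $\rho_\gamma(x)=\frac1\gamma\ln E[e^{-\gamma x}]$, $\gamma>0$, is risk averse, and $\rho_\gamma+E=\frac1\gamma\ln(1+\gamma^2\Delta_\gamma)$ is of type $\gamma$. Expected shortfall at a level in $(0,1)$ is risk averse and real valued. For $p=2$, so is the monotone mean--variance risk measure
\begin{equation}\label{mmv}
V_\beta(x)=\max\Big\{-E[xy]-\tfrac1{2\beta}E[(y-1)^2]:\ y\in L^2,\ y\ge0,\ E[y]=1\Big\},\qquad\beta>0 .
\end{equation}
The unique maximizer is $y=\beta(k_x-x)^+$, where $k_x$ is determined by $E[y]=1$, and $-y$ is the derivative of $V_\beta$ at $x$. The same holds for the conditional version $V_\beta(\cdot|\F)$; see \cite{MMRT09,FKV12} and \cite[Theorem 3.10]{Guo19}.
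\end{example}

Besides standard finite dimensional convex analysis \cite{R70}, we use three known results.

\begin{proposition}\label{known}
\begin{enumerate}[(1)]
\item {\rm\cite{BKMS21}} If $D:L^p\to(-\infty,\infty]$ is convex, lower semicontinuous and law invariant, then $D(E[x|\mathcal G])\le D(x)$ for every $\sigma$--subalgebra $\mathcal G$.
\item {\rm\cite{L65}} Let $\oplus$ be a continuous, commutative, associative and nondecreasing operation on $[0,\infty)$ with neutral element $0$, and suppose $c\oplus c>c$ for all $c>0$. Then $f(b\oplus c)=f(b)+f(c)$ for some increasing homeomorphism $f$ of $[0,\infty)$.
\item {\rm(Pexider's equation \cite{A66})} If $F_1,F_2$ are continuous and $F_1(s)+F_2(t)$ depends only on $s+t$ on a nondegenerate rectangle, then $F_1,F_2$ are affine on its sides and have the same slope.
\end{enumerate}
\end{proposition}

Item (2) is the representation of continuous Archimedean triangular conorms, transferred to $[0,\infty]$. The generator $f$ is unbounded because $b\oplus c$ is finite for finite $b,c$.

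\begin{lemma}\label{level}
Let $V$ be a Euclidean space of dimension at least two. Let $f,g:V\to\R$ be convex, with $g(0)=0$ and $g>0$ elsewhere, and let $0\le c_1<c_2\le\infty$. Suppose that $\nabla f(a)\in\R\nabla g(a)$ for almost every $a$ with $c_1<g(a)<c_2$. Then $f(a')\le f(a)$ whenever $g(a')\le g(a)$ and $c_1<g(a)<c_2$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the unit sphere. Convexity gives $g(r'v)-g(rv)\ge(r'-r)g(rv)/r$ for $v\in\Sigma$ and $r'>r>0$. Hence $a\mapsto(a/|a|,g(a))$ is a locally bi-Lipschitz bijection of $V\setminus\{0\}$ onto $\Sigma\times(0,\infty)$. Let $\Lambda$ be its inverse. Both maps preserve null sets, so by Rademacher's theorem the chain rule applies almost everywhere to $f\circ\Lambda$ and $g\circ\Lambda$. Since $g(\Lambda(v,c))=c$, the $v$--derivative of the locally Lipschitz function $f\circ\Lambda$ vanishes almost everywhere on $\Sigma\times(c_1,c_2)$. As $\Sigma$ is connected, $f$ is constant on $\{g=c\}$ for each $c\in(c_1,c_2)$. Finally, every point of $\{g\le c\}$ lies on a segment with endpoints in $\{g=c\}$.
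\end{proof}

\section{On conditional and unconditional frontier returns}\label{s3}

An \emph{$\F$--market} consists of a closed submodule $M$ of $L^p_\F$ and a continuous module homomorphism $\pi:M\to L^0(\F)$, subject to Assumption \ref{market}. We write $R_\pi=\{x\in M:\pi(x)=1\}$ for the returns and $Z_\pi$ for the kernel of $\pi$.

\begin{assumption}\label{market}
\begin{enumerate}[(1)]
\item $M$ contains $L^0(\F)$, and $R_\pi$ contains a strictly positive $r^f\in L^0(\F)$.
\item Some $z_0\in Z_\pi$ satisfies $E[z_0|\F]\neq0$ a.s.
\item If $h\in Z_\pi$ and $h\ge0$, then $h=0$.
\end{enumerate}
\end{assumption}

Items (1) and (2) are Assumptions 4.1 and 4.8 of \cite{Guo19}, and (3) excludes arbitrage. A market is \emph{elementary} if $r^f=1$ and the module $Z_\pi$ is generated by two simple random variables.

\begin{problem}\label{p1}
Given $w\in\R$, minimize $D(x)$ over $x\in R_\pi\cap L^p$ with $E[x]=w$.
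\end{problem}

\begin{problem}\label{p2}
Given $w\in L^0(\F)$, minimize $D_\F(x)$, in the almost sure order, over $x\in R_\pi$ with $E[x|\F]=w$.
\end{problem}

A \emph{frontier return} is a solution $x$ of Problem \ref{p1}, for some $w$, with $D(x)<\infty$. A \emph{conditional frontier return} is a solution of Problem \ref{p2} for some $w$. Since the mean is prescribed, minimizing a risk measure is the same as minimizing its deviation. Thus Problem \ref{p2} is \cite[Problem 4.9]{Guo19} without the norm constraint.

\begin{definition}
$D$ has the \emph{Hansen--Richard property} (briefly, HR) for $\F$ if there is a conditional deviation measure $D_\F$ such that, in every $\F$--market, every frontier return is a conditional frontier return. If this is required only in elementary markets, we say that $D$ has \emph{elementary HR} for $\F$.
\end{definition}

No other relation between $D$ and $D_\F$ is assumed. The next example shows that the natural choice of $D_\F$ fails for monotone mean--variance, even where the optimal return is unique.

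\begin{example}
Split $\Omega$ into five events of probabilities $(\frac16,\frac16,\frac16;\frac14,\frac14)$. Let $A$ be the union of the first three and $\F=\sigma(A)$. Let $M$ consist of the payoffs that are constant on each of the five events, and put
\[
\pi(x)=\frac{E[\xi x|\F]}{E[\xi|\F]},\qquad \xi=(3,2,1;2,1),\qquad h=(-4,-1,14;-1,2),\qquad\beta=\tfrac49 .
\]
Then $h\in Z_\pi$ and $k_h=2$, and the maximizer in \eqref{mmv} at $h$ is $y=\frac43(\xi-1)$. If $h'\in Z_\pi$ and $E[h']=E[h]=\frac74$, then $E[h'y]=E[hy]$, so $V_\beta(h')\ge V_\beta(h)$. Equality forces $\beta(k-h')^+=y$ for some $k$, and hence $h'=(k-6,k-3,24-5k;k-3,6-2k)$. The mean of this payoff is $(13-3k)/4$, so $k=2$. Thus $1+h$ is the only frontier return with its mean.

On $A$ the conditional threshold $k_h$ equals $\frac78$. The payoff $v=(1,-2,1;0,0)$ has price zero and conditional mean zero. The derivative of $V_\beta(\cdot|\F)$ at $h$ in the direction $v$ equals $-\beta E[(\frac78-h)^+v\,|\,A]=-\frac16$ on $A$. So $1+h$ is not a conditional frontier return for $V_\beta(\cdot|\F)$.
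\end{example}

For the rest of this section, let $0<P(A)<1$, $B=A^c$ and $\F=\sigma(A)$, and suppose that $D$ has elementary HR for $\F$, with conditional measure $D_\F$. Fix a partition of $A$ into at least three cells. Let $V$ be the space of all $a\in\X$ that vanish on $B$ and are constant on each cell. Fix also a nonzero $z\in\X$ supported in $B$.

For $a\in V$, let $D_A(a)$ be the value of $D_\F(a)$ on $A$. Then $D_A$ is finite and convex, and it vanishes only at $0$. By locality, $D_\F(x)=D_A(a)$ on $A$ whenever $x-a$ is constant on $A$. The function
\[
G(a,t,\delta)=D(a+tz+\delta\one_A)\qquad(a\in V,\ t,\delta\in\R)
\]
is also finite and convex, and it vanishes only at the origin. We write its subgradients as $(\ell,s,d)\in V^*\times\R\times\R$. The next lemma turns certain subgradients into markets.

\begin{lemma}\label{test}
For every $K\ge1$ there is $\mu_0\ge2K/\min\{P(A),P(B)\}$ with the following property. Let $D_A$ be differentiable at $a\neq0$, and let $(\ell,s,d)\in\partial G(a,t,\delta)$ satisfy $\|\ell\|,|s|,|d|\le K$ and $s\ne0$. Suppose that, for some $\mu\ge\mu_0$,
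\begin{equation}\label{theta}
\delta=\Theta_\mu:=\frac{\ell(a)}{\mu P(A)-d}-\frac{st}{\mu P(B)+d}.
\end{equation}
Then $\ell\in\R\nabla D_A(a)$.
\end{lemma}

\begin{proof}
We may assume $\ell\neq0$. Put $\varepsilon_A=(\mu P(A)-d)^{-1}$, $\varepsilon_B=(\mu P(B)+d)^{-1}$ and
\[
Th=h+\varepsilon_A\ell(h)\one_A\quad(h\in V),\qquad k=z+\varepsilon_Bs\one_B .
\]
On the unit sphere of $V$, both $\max h$ and $\max(-h)$ are bounded away from zero. So we can choose $\mu_0$, depending only on $K,V,z$, such that $k$ and all $Th$ with $h\neq0$ take both signs.

Let $W\subset V$ be a two--dimensional subspace that contains $a$ and on which $\ell$ is not identically zero. Put $Z=TW+\R k$ and $M=L^0(\F)+Z$. The latter sum is direct, so we can define $\pi(m+\zeta)=m$ for $m\in L^0(\F)$ and $\zeta\in Z$. The choice of $\mu_0$ excludes arbitrage. Assumption \ref{market}(2) holds with $z_0=Th+k$, where $h\in W$ and $\ell(h)\neq0$. If $h_1,h_2$ is a basis of $W$, then $Th_1+k$ and $Th_2$ generate the module $Z$. Hence $(M,\pi)$ is an elementary market.

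Its returns are $x(h,\tau)=1+Th+\tau k$ with $h\in W$ and $\tau\in\R$, and
\begin{align*}
D(x(h,\tau))&=G\big(h,\tau,\varepsilon_A\ell(h)-\varepsilon_Bs\tau\big),\\
E[x(h,\tau)]&=1+P(A)\varepsilon_A\ell(h)+P(B)\varepsilon_Bs\tau .
\end{align*}
Note that $1+d\varepsilon_A=\mu P(A)\varepsilon_A$ and $1-d\varepsilon_B=\mu P(B)\varepsilon_B$. By \eqref{theta} and the subgradient inequality,
\begin{align}
D(x(h,\tau))-D(x(a,t))&\ge(1+d\varepsilon_A)\ell(h-a)+(1-d\varepsilon_B)s(\tau-t)\notag\\
&=\mu\big(E[x(h,\tau)]-E[x(a,t)]\big).\label{eff}
\end{align}
So $x(a,t)$ is a frontier return, and hence a conditional frontier return. For $h\in W\cap\ker\ell$, the return $x(a+h,t)$ has the same conditional mean. Therefore $D_A(a+h)\ge D_A(a)$.

If $\ell(a)=0$, the choice $h=-a$ gives $D_A(a)=0$, which is false. So $\ell(a)\neq0$, and every $h\in\ker\ell$ lies in a subspace $W$ of the above kind. Hence $\nabla D_A(a)$ vanishes on $\ker\ell$. This gradient is nonzero because $a$ does not minimize $D_A$, and the lemma follows.
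\end{proof}

The condition $s\neq0$ may fail on large sets, so we pass to a partial conjugate of $G$. Let $s_\pm=\lim_{t\to\pm\infty}D(tz)/t$, so that $-\infty\le s_-<0<s_+\le\infty$. By convexity,
\[
2G(0,\tfrac t2,0)-G(-a,0,-\delta)\le G(a,t,\delta)\le\tfrac12G(0,2t,0)+\tfrac12G(2a,0,2\delta).
\]
Hence $G(a,t,\delta)/t\to s_\pm$ as $t\to\pm\infty$, locally uniformly in $(a,\delta)$. For $s_-<s<s_+$ put
\[
m_s(a,\delta)=\min_{t\in\R}\{G(a,t,\delta)-st\}.
\]
This function is convex in $(a,\delta)$ and continuous in $(s,a,\delta)$. The minimizers $t$ and the subgradients $(\ell,d)\in\partial m_s(a,\delta)$ are locally bounded in $(s,a,\delta)$. Any such $t,\ell,d$ satisfy $(\ell,s,d)\in\partial G(a,t,\delta)$. A closed convex function of one variable is continuous on the closure of its domain, so the Fenchel--Moreau theorem gives
\begin{equation}\label{bi}
G(a,t,0)=\sup\{m_s(a,0)+st:\ s_-<s<s_+,\ s\neq0\}.
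\end{equation}

\begin{proposition}\label{P1}
$D$ and $D_A$ induce the same ordering of $V$. If $a,a'\in V$ and $D(a')\le D(a)$, then $D(a'+z)\le D(a+z)$.
\end{proposition}

\begin{proof}
Fix $s\in(s_-,s_+)\setminus\{0\}$ and a point $a\neq0$ at which $D_A$ and $m_s(\cdot,0)$ are differentiable. For $|\delta|\le1$, let $\Gamma(\delta)$ be the set of all $(t,\ell,d)$ such that $t$ attains $m_s(a,\delta)$ and $(\ell,d)\in\partial m_s(a,\delta)$. These sets are nonempty, compact, convex and uniformly bounded, and $\Gamma$ has a closed graph.

For large $\mu$, the values of $\Theta_\mu$ on $\Gamma(\delta)$ therefore form a compact interval. This interval has a closed graph as a function of $\delta$, and it lies in $[-C/\mu,C/\mu]$ for a constant $C$. Kakutani's theorem gives $\delta_\mu$ and $(t_\mu,\ell_\mu,d_\mu)\in\Gamma(\delta_\mu)$ satisfying \eqref{theta}. By Lemma \ref{test}, $\ell_\mu\in\R\nabla D_A(a)$ for large $\mu$. As $\mu\to\infty$ we have $\delta_\mu\to0$, so every limit point of $\ell_\mu$ is a subgradient of $m_s(\cdot,0)$ at $a$. Thus $\nabla_am_s(a,0)\in\R\nabla D_A(a)$.

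This holds for almost every $a$. By Lemma \ref{level} and \eqref{bi},
\[
D_A(a')\le D_A(a)\quad\Longrightarrow\quad D(a'+tz)\le D(a+tz)\ \text{ for all }t .
\]
If instead $D_A(a)<D_A(a')$, then $D_A(a)\le D_A(\lambda a')$ for some $\lambda\in(0,1)$, and so $D(a)\le D(\lambda a')<D(a')$. Both assertions follow.
\end{proof}

\begin{proposition}\label{P2}
For $0<c_1<c_2<\infty$ there is $\eta>0$ such that, for $0<\delta<\eta$ and $c_1\le c\le c_2$, the function
\[
a\longmapsto m_0(a,\delta)=\min_{t\in\R}D(a+tz+\delta\one_A)
\]
is constant on $\{a\in V:D(a)=c\}$.
\end{proposition}

\begin{proof}
The compact set $\{a\in V:c_1\le D(a)\le c_2\}$ lies in a set $O=\{c_1'<D_A<c_2'\}$ with $0<c_1'<c_2'<\infty$. The function $m_0(\cdot,0)$ is positive on the compact closure of $O$, and $m_0(0,0)=0$. Hence there are $\kappa,\eta>0$ and $K\ge1$ such that the following holds for $a\in O$ and $0<s,\delta<\eta$. If $t$ attains $m_s(a,\delta)$ and $(\ell,d)\in\partial m_s(a,\delta)$, then $|t|,\|\ell\|,s,|d|\le K$ and
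\[
\ell(a)\ge m_s(a,\delta)-m_s(0,\delta)\ge\kappa .
\]
Take $\mu_0$ from Lemma \ref{test}, and decrease $\eta$ so that $2\eta<\kappa/(\mu_0+K)$. Then
\[
\Theta_{\mu_0}\ge\frac{\kappa}{\mu_0+K}-s>\delta>0=\lim_{\mu\to\infty}\Theta_\mu .
\]
So \eqref{theta} holds for some $\mu>\mu_0$. Lemma \ref{test} gives $\nabla_am_s(a,\delta)\in\R\nabla D_A(a)$ for almost every $a\in O$. By Lemma \ref{level}, $m_s(\cdot,\delta)$ is constant on each level set of $D_A$ in $O$. By Proposition \ref{P1}, these are level sets of $D$ in $V$. Now let $s\downarrow0$.
\end{proof}

\section{Characterization of the Hansen--Richard property}\label{s4}

In this section $D$ is a deviation measure on $L^p$. The following three theorems are our main results.

\begin{theorem}\label{t1}
Let $0<\theta<1$. Then $D$ has elementary HR for $\sigma(A)$, for every event $A$ with $P(A)=\theta$, iff $D$ is of type $\gamma$ for some $\gamma\in[-\infty,+\infty]$.
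\end{theorem}

\begin{theorem}\label{t2}
$D$ has HR for every $\sigma$--subalgebra $\F$ iff $D$ is of type $\gamma$ for some $\gamma\in\R$. One can then take $D_\F=\Delta_\gamma(\cdot|\F)$.
\end{theorem}

\begin{theorem}\label{t3}
Let $D$ be law invariant. Let $\F$ be a nontrivial $\sigma$--subalgebra that is independent of some uniformly distributed random variable. If $D$ has elementary HR for this one $\F$, then $D$ is of type $\gamma$ for some $\gamma\in[-\infty,+\infty]$. Moreover, $D$ has HR for $\F$ iff it is of type $\gamma$ for some $\gamma\in\R$.
\end{theorem}

\begin{corollary}\label{c}
Let $\rho$ be a risk averse convex risk measure and $D=\rho+E$.
\begin{enumerate}[(1)]
\item $D$ has HR for every $\F$ iff
\[
\rho(x)=-E[x]+g\big(\rho_\gamma(x)+E[x]\big)
\]
for some $0<\gamma<\infty$ and some increasing homeomorphism $g$ of $[0,\infty]$.
\item If $\rho$ is real valued on $L^p$, then for each $\theta\in(0,1)$ elementary HR fails for some $\sigma(A)$ with $P(A)=\theta$. If $\rho$ is also law invariant, it fails for every $\F$ as in Theorem \ref{t3}. This applies to $V_\beta$ and to expected shortfall.
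\item If $\rho$ is coherent, then $D$ has elementary HR for every $\sigma(A)$ with $0<P(A)<1$ iff $\rho(x)=-(1-\lambda)E[x]-\lambda\essinf x$ for some $0<\lambda\le1$.
\end{enumerate}
\end{corollary}

\begin{remark}
By \eqref{eff}, each return used in the necessity part of Theorem \ref{t1} minimizes $D-\mu E$ over all returns, for some $\mu>1$. It is therefore efficient both for the pair (mean, $D$) and for the pair (mean, $D-E$). So the theorem is unchanged if only efficient returns are tested. An elementary market is also a two--period market whose first period only reveals $\F$. Hence the same obstruction applies to time consistency in efficiency. As in \cite{HR87}, our property concerns every frontier return. We do not treat the weaker requirement that, when there are several optimal returns, at least one of them be conditionally optimal.
\end{remark}

The necessity part of Theorem \ref{t1} takes five lemmas. In all of them we assume elementary HR for every $\sigma(A)$ with $P(A)=\theta$. Since $\sigma(A)=\sigma(A^c)$, we may assume $\theta\le\frac12$. From Section \ref{s3} we use only the second assertion of Proposition \ref{P1}, and Proposition \ref{P2}.

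Given finitely many simple random variables, there is a uniform random variable $U$ on $[0,1)$ that is independent of them. For such a variable $x\in\X$ and a Borel set $J\subset[0,1)$, we write $x_J=x\one_{(U\in J)}$, which again belongs to $\X$.

\begin{lemma}\label{semi}
There is a continuous, commutative, associative and nondecreasing operation $\oplus$ on $[0,\infty)$, with neutral element $0$, such that $D(x+z)=D(x)\oplus D(z)$ for all disjoint $x,z\in\X$.
\end{lemma}

\begin{proof}
Proposition \ref{P1} gives the following replacement rule. Let $x,x',z\in\X$, where $z$ is disjoint from $x$ and $x'$. Suppose that $P(|x|+|x'|>0)\le\theta'$ and $P(z\neq0)\le1-\theta'$ for some $\theta'\in\{\theta,1-\theta\}$. Then $D(x')\le D(x)$ implies $D(x'+z)\le D(x+z)$.

Call $x\in\X$ small if $P(x\neq0)\le\theta/4$. Every non-null event supports small elements of any prescribed deviation. Let $(x,z)$ and $(x',z')$ be disjoint pairs of small elements with $D(x)=D(x')$ and $D(z)=D(z')$. Choose a third such pair $(x'',z'')$ that is disjoint from all four elements. The rule gives
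\[
D(x+z)=D(x''+z)=D(x''+z'')=D(x''+z')=D(x'+z').
\]
So $D(x)\oplus D(z):=D(x+z)$ is well defined by small pairs. It is commutative, nondecreasing and has neutral element $0$. Three disjoint elements with supports of probability at most $\theta/8$ give associativity. The continuity of $(\lambda,\lambda')\mapsto D(\lambda x+\lambda'z)$ gives continuity.

Now let $x,z\in\X$ be any disjoint pair, and let $w\in\{x,z,x+z\}$. Split an interval $J$ into intervals $J',J''$ whose lengths are in the ratio $\theta:(1-\theta)$. By the rule, we may replace first $w_{J'}$ and then $w_{J''}$ by a small element of the same deviation inside its own support. This shows that $D(w_J)=D(w_{J'})\oplus D(w_{J''})$. Start from $[0,1)$ and repeat until all intervals have length at most $\theta/4$. Then
\[
D(x+z)=\bigoplus_JD(x_J+z_J)=\bigoplus_J\big(D(x_J)\oplus D(z_J)\big)=D(x)\oplus D(z).\qedhere
\]
\end{proof}

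\begin{lemma}\label{dich}
Either $b\oplus c=\max\{b,c\}$ for all $b,c$, or there is an increasing homeomorphism $f$ of $[0,\infty)$ with $f(b\oplus c)=f(b)+f(c)$ for all $b,c$.
\end{lemma}

\begin{proof}
We always have $b\oplus c\ge\max\{b,c\}$. By Proposition \ref{known}(2), we may assume that $e\oplus e=e$ for some $e>0$. It suffices to show that $c\oplus c=c$ for every $c$, since monotonicity then gives $\oplus=\max$.

Fix a nonzero $x\in\X$. For $\lambda\ge0$, let $d_n(\lambda)$ be the maximum of $D(\lambda x_J)$ over the dyadic intervals $J$ of length $2^{-n}$. The convex functions $d_n$ decrease to a convex function $d$ with $0\le d(\lambda)\le D(\lambda x)$. In particular $d$ is continuous and $d(0)=0$. If $D(\lambda x)>e$, then $d_n(\lambda)>e$ for all $n$, because $e\oplus\dots\oplus e=e$. So $d$ is not identically zero, and it takes every value $c\ge0$.

Let $c=d(\lambda)$. The dyadic intervals $J$ with $D(\lambda x_J)\ge c$ form an infinite tree. By K\H{o}nig's lemma it contains a nested sequence $J_n$ of lengths $2^{-n}$, and then $D(\lambda x_{J_n})\to c$. For $k>n$,
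\[
D(\lambda x_{J_n})=D(\lambda x_{J_n\setminus J_k})\oplus D(\lambda x_{J_k})\ge D(\lambda x_{J_n\setminus J_k})\oplus c .
\]
As $k\to\infty$, $x_{J_n\setminus J_k}\to x_{J_n}$ in $L^p$. Lower semicontinuity gives $D(\lambda x_{J_n})\ge c\oplus c$. Letting $n\to\infty$, we obtain $c\ge c\oplus c$.
\end{proof}

In the next two lemmas the second alternative holds. We put $\Phi=f\circ D$ on simple random variables, so that $\Phi(x+z)=\Phi(x)+\Phi(z)$ for disjoint $x,z\in\X$.

\begin{lemma}\label{rep}
For every partition $C_1,\dots,C_n$ of $\Omega$ with $n\ge3$, there are continuous functions $u_i:\R\to\R$ with $u_i(0)=0$ such that
\[
\Phi(x)=\sum_iP(C_i)u_i(x_i)\qquad\text{for all }x=\sum_ix_i\one_{C_i}\in\X .
\]
\end{lemma}

\begin{proof}
We first show that $\Phi$ is convex. Let $x,x'\in\X$. The functions $r\mapsto\Phi(x_{[0,r)})$ and $r\mapsto\Phi(x_{[r,1)})$ are lower semicontinuous and have a constant sum, so both are continuous. The same holds for $x'$. Put $v_r=x_{[0,r)}+x'_{[r,1)}$ and $v'_r=x+x'-v_r$. Then $\Phi(v_r)+\Phi(v'_r)=\Phi(x)+\Phi(x')$, and $\Phi(v_r)$ runs continuously from $\Phi(x')$ to $\Phi(x)$. For some $r$, both $\Phi(v_r)$ and $\Phi(v_r')$ equal $\frac12(\Phi(x)+\Phi(x'))$. The convexity of $D$ bounds $\Phi(\frac12(x+x'))$ by the same number. As $\Phi$ is continuous on segments, it is convex.

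Next we prove the formula for disjoint non-null events $C_1,\dots,C_n$ whose union has probability $\frac12$. Partition the complement into $C_0,R,R'$, and write $e_S=\one_S/P(S)$. On the hyperplane $y_0+\dots+y_n=0$, define the convex function $\Psi(y)=\Phi(\sum_ky_ke_{C_k})$. For $i\neq j$ and $b=y_i+y_j$, additivity gives
\[
\Psi(y)+\Phi(be_{R'}-be_R)=\Phi(y_ie_{C_i}+y_je_{C_j}-be_R)+\Phi\Big(\sum_{k\neq i,j}y_ke_{C_k}+be_{R'}\Big).
\]
Consider the one--sided derivative of $\Psi$ in the direction that raises $y_i$ and lowers $y_j$ at unit rate. By this identity it is a function $\psi_{ij}(y_i,y_j)$ of two coordinates only. It is Borel and locally bounded. At points of differentiability of $\Psi$,
\[
\psi_{ij}(y_i,y_j)=\psi_{i0}(y_i,y_0)-\psi_{j0}(y_j,y_0)\qquad(1\le i\neq j\le n).
\]
Since $n\ge3$, this holds for almost every $(y_0,y_i,y_j)\in\R^3$. By Fubini's theorem there is a value $y_0=r$ for which it holds for all $i\neq j$ and almost all $(y_i,y_j)\in\R^2$. On the subspace $y_0=0$ any two of the other coordinates still vary freely. Hence on this subspace the locally Lipschitz functions $\Psi$ and $\sum_{i\ge1}\int_0^{y_i}\psi_{i0}(\tau,r)\,d\tau$ have the same derivative almost everywhere. Both vanish at $0$, so they are equal. With $y_i=P(C_i)x_i$ this is the required formula.

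Finally, for a partition of $\Omega$, cut each cell into two halves. Then $x$ is a sum of two disjoint elements of $\X$, and we add their representations.
\end{proof}

\begin{lemma}\label{add}
There are $q>0$ and $\gamma\in\R$ with $\Phi=q\Delta_\gamma$ on $\X$.
\end{lemma}

\begin{proof}
Let $C_1,\dots,C_n$, $n\ge3$, be a partition of an event $C$ with $P(C)<\theta$. Let $W$ be the space of all $a=\sum_{i\le n}a_i\one_{C_i}\in\X$. Choose $A\supset C$ with $P(A)=\theta$, and nonzero $b,z\in\X$ supported in $A\setminus C$ and $A^c$, respectively. Extend $C_1,\dots,C_n$ to a partition of $\Omega$ on whose cells $\one_A,b,z$ are constant, and take $u_i$ from Lemma \ref{rep}. The cells inside $A$ define a space $V$ as in Section \ref{s3}.

Put $\sigma=(1-\theta)\delta$. For $a\in W$ and $\lambda\ge0$, the centered version of $a+\lambda b+tz+\delta\one_A$ equals $a+\lambda b+\sigma$ on $A$ and $tz-\theta\delta$ on $A^c$. Hence
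\[
f(m_0(a+\lambda b,\delta))=H_\sigma(a)+\tilde H_\sigma(\lambda),\qquad H_\sigma(a)=\sum_{i\le n}P(C_i)u_i(a_i+\sigma),
\]
where $\tilde H_\sigma$ is continuous and does not depend on $a$.

Fix $L>0$. Choose $N$ such that $\Phi(a)\le N$ for all $a\in W$ with $\|a\|_\infty\le L/\min_{i\le n}P(C_i)$. By Proposition \ref{P2}, there is $\eta>0$ such that the following holds for $0<\sigma<\eta$. The sum $H_\sigma(a)+\tilde H_\sigma(\lambda)$ depends only on $\Phi(a)+\Phi(\lambda b)$, as long as $\Phi(a)\in[0,N]$ and $\Phi(\lambda b)\in[1,2]$. In particular $H_\sigma(a)$ is a function of $\Phi(a)$. This function is continuous, as one sees by moving $a$ along a ray. Proposition \ref{known}(3) gives a number $\alpha_1(\sigma)$ with
\begin{equation}\label{aff}
H_\sigma(a)=H_\sigma(0)+\alpha_1(\sigma)\Phi(a)\qquad(a\in W,\ \Phi(a)\le N).
\end{equation}

So the functions $v_i(t)=u_i(t+\sigma)-u_i(\sigma)-\alpha_1(\sigma)u_i(t)$ satisfy $v_i(0)=0$ and $\sum_{i\le n}P(C_i)v_i(a_i)=0$ for these $a$. Take $a$ supported in three cells $C_i,C_j,C_k$, with $|a_i|,|a_j|\le L$. Then $P(C_i)v_i(a_i)+P(C_j)v_j(a_j)$ depends only on $P(C_i)a_i+P(C_j)a_j$. By Proposition \ref{known}(3) again, the $v_i$ are linear on $[-L,L]$ with a common slope $\alpha_2(\sigma)$. That is,
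\begin{equation}\label{fe}
u_i(t+\sigma)=u_i(\sigma)+\alpha_1(\sigma)u_i(t)+\alpha_2(\sigma)t\qquad(i\le n,\ |t|\le L,\ 0\le\sigma<\eta),
\end{equation}
where $\alpha_1(0)=1$ and $\alpha_2(0)=0$.

Equation \eqref{aff} at one nonzero $a$, and \eqref{fe} at $t=L$, show that $\alpha_1,\alpha_2$ are continuous on $[0,\eta)$. They also show that $\alpha_1,\alpha_2$ are $C^1$ if the $u_i$ are. Integrate \eqref{fe} over $0\le\sigma\le\epsilon$, with $\epsilon$ so small that $\int_0^\epsilon\alpha_1>0$. The left side becomes a $C^1$ function of $t$, so $u_i$ is $C^1$ on $(-L,L)$. Since $L$ was arbitrary, $u_i\in C^1(\R)$ for $i\le n$. We can now differentiate \eqref{fe} at $\sigma=0$:
\[
u_i'(t)=u_i'(0)+\alpha_1'(0)u_i(t)+\alpha_2'(0)t\qquad(|t|\le L).
\]
Since $0$ minimizes $\Phi$ on $W$, the numbers $u_i'(0)$ have a common value $c$. Put $\gamma=-\alpha_1'(0)$ and $q=\alpha_2'(0)-\gamma c$. Each function $u_i(t)-ct$ solves $u'=-\gamma u+qt$ with $u(0)=0$, and so equals $q\varphi_\gamma(t)$ on $[-L,L]$. We have $q>0$ because $\Phi>0$ on $W\setminus\{0\}$. The numbers $q=u_i''(0)$ and $\gamma=-u_i'''(0)/q$ do not depend on $L$. Thus $\Phi=q\Delta_\gamma$ on $W$.

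It remains to compare different spaces $W$. Fix $a_0\in\X$ with $P(a_0\neq0)<\theta/2$ and $E[a_0^3]\neq0$. If $a_0\in W$, then $q$ and $\gamma$ are determined by the second and third derivatives of $\lambda\mapsto\Phi(\lambda a_0)$ at $0$. Every $x\in\X$ with $P(x\neq0)<\theta/2$ lies in some $W$ together with $a_0$. So $\Phi(x)=q\Delta_\gamma(x)$ for all such $x$, with the same $q$ and $\gamma$. A general $x\in\X$ is a finite disjoint sum of such elements $x_J$, and both sides are additive.
\end{proof}

\begin{lemma}\label{max}
If $\oplus=\max$, then $D=g\circ\Delta_{+\infty}$ on $\X$ or $D=g\circ\Delta_{-\infty}$ on $\X$, for an increasing homeomorphism $g$ of $[0,\infty)$.
\end{lemma}

\begin{proof}
\emph{Step 1: a representation.} For $0<P(S)<1$ put
\[
\tilde u_S(t)=\inf\{D(v):v\in\X,\ v=t\text{ on }S\}.
\]
This function is finite, nonnegative and convex. It vanishes at $0$ and increases with $S$. We claim that $D(x)=\max_i\tilde u_{C_i}(x_i)$ whenever $x=\sum_ix_i\one_{C_i}\in\X$ and the $C_i$ partition $\Omega$ into at least two cells. The inequality $\ge$ is clear.

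For the converse, let $c$ exceed the maximum. Choose $v_i\in\X$ with $v_i=x_i$ on $C_i$ and $D(v_i)<c$. We can write $x$ as a finite disjoint sum of elements $w=x_i\one_S+x_j\one_T\in\X$, where $x_i>0>x_j$, and where $S\subset C_i$ and $T\subset C_j$ have probability as small as we please. Now $v_i$ takes a negative value and $v_j$ takes a positive value. So if $S,T$ are small enough, there are events $S',T'$ such that $S,T,S',T'$ are pairwise disjoint and $v_i\one_{S\cup S'},\,v_j\one_{T\cup T'}\in\X$. These two elements are disjoint summands of $v_i$ and $v_j$, so their deviations are less than $c$. The same is then true of their sum, and of its disjoint summand $w$. Hence $D(x)<c$, which proves the claim.

For a non-null event $S$, let $u_S(t)$ be the infimum of $\max_k\tilde u_{S_k}(t)$ over the partitions $\{S_k\}$ of $S$ with at least two cells. These maxima decrease under refinement, so $u_S$ is convex. It is finite and nonnegative, and $u_S(0)=0$. For disjoint $S,T$ we have $u_{S\cup T}=\max\{u_S,u_T\}$, and in particular $u_S\le u_\Omega$. Applying the claim to all refinements gives
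\begin{equation}\label{maxrep}
D(x)=\max_iu_{C_i}(x_i).
\end{equation}

For $S\subset A$ with $0<P(S)<P(A)=\theta$, put
\[
a(S,t)=t\one_S+\bar t\,\one_{A\setminus S}\in\X,\qquad\bar t=-\frac{tP(S)}{\theta-P(S)} .
\]
Fix any nonzero $z\in\X$ supported in $A^c$, and again put $\sigma=(1-\theta)\delta$. By \eqref{maxrep},
\begin{equation}\label{m0}
m_0(a(S,t),\delta)=\max\{u_S(t+\sigma),\ u_{A\setminus S}(\bar t+\sigma),\ \nu(\delta)\},
\end{equation}
where $0\le\nu(\delta)\le u_\Omega(-\theta\delta)\to0$ as $\delta\to0$.

\emph{Step 2: only one tail matters.} Suppose that $u_\Omega$ takes positive values on both half-lines. Then $u_\Omega(t_\pm)=1$ for some $t_-<0<t_+$. There are events $S_\pm$ of arbitrarily small probability with $u_{S_\pm}(t_\pm)=1$. Take them so small that $P(S_\pm)<\theta/2$ and $u_\Omega(\bar t_\pm)<1$, and take $A\supset S_+\cup S_-$. Both elements $a(S_\pm,t_\pm)$ have deviation $1$. For small $\delta>0$, convexity and \eqref{m0} give
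\[
m_0(a(S_-,t_-),\delta)<1<m_0(a(S_+,t_+),\delta).
\]
This contradicts Proposition \ref{P2}. So there is $\epsilon\in\{-1,1\}$ with $u_\Omega(-\epsilon r)=0$ for all $r\ge0$.

\emph{Step 3: independence of the event.} For $0<P(S)<\theta/2$, the function $g_S(r)=u_S(\epsilon r)=D(a(S,\epsilon r))$ is an increasing homeomorphism of $[0,\infty)$. Let $S,T$ be two such events and take $A\supset S\cup T$. Fix $c>0$, and put $r=g_S^{-1}(c)$ and $r'=g_T^{-1}(c)$. For $a(S,\epsilon r)$ and $a(T,\epsilon r')$, the last two terms in \eqref{m0} tend to $0$ with $\delta$. Proposition \ref{P2} therefore gives $g_S(r+\epsilon\sigma)=g_T(r'+\epsilon\sigma)$ for all small $\sigma>0$.

So the continuous function $g_S^{-1}-g_T^{-1}$ is constant on a one--sided neighborhood of every $c>0$, always on the same side. It is therefore constant, and it vanishes at $0$. Thus $g_S=g$ does not depend on $S$, and \eqref{maxrep} becomes $D(x)=g(\max\epsilon x)$.
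\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
\emph{Necessity.} By Lemmas \ref{dich}, \ref{add} and \ref{max}, there are $\gamma\in[-\infty,+\infty]$ and $g$ with $D=g\circ\Delta_\gamma$ on simple random variables. Put $g(\infty)=\infty$. The identity extends to $L^\infty$ by continuity. Both sides are lower semicontinuous on $L^p$ and satisfy Definition \ref{dev}(3). So each is at most the other on $L^p$.

\emph{Sufficiency for $\gamma\in\R$.} We treat an arbitrary $\F$ and an arbitrary $\F$--market. From $\varphi_\gamma(s+t)=\varphi_\gamma(s)+\varphi_\gamma'(s)t+e^{-\gamma s}\varphi_\gamma(t)$ we obtain, for $x\in L^p$,
\begin{equation}\label{chain}
\Delta_\gamma(x)=E\big[\varphi_\gamma(m)+e^{-\gamma m}\Delta_\gamma(x|\F)\big],\qquad m=E[x|\F]-E[x].
\end{equation}
Let $x$ be a frontier return. Suppose that $x'\in R_\pi$ has the same conditional mean and that $\Delta_\gamma(x'|\F)<\Delta_\gamma(x|\F)$ on a non-null $C\in\F$. Shrink $C$ so that $|||x'|||_p$ is bounded on it. Then $\one_Cx'+\one_{C^c}x$ belongs to $R_\pi\cap L^p$ and has the same conditional mean as $x$. Since $\Delta_\gamma(x)<\infty$, \eqref{chain} shows that its deviation is strictly smaller. This is a contradiction.

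\emph{Sufficiency for $\gamma=\pm\infty$.} Since $Z_\pi=-Z_\pi$, it is enough to treat $\gamma=+\infty$. Let $1+h$ be a frontier return in an elementary $\sigma(A)$--market. All payoffs in such a market are simple. If $E[h]=0$, comparison with the return $1$ gives $h=0$, and there is nothing to prove. Otherwise let $\epsilon$ be the sign of $E[h]$, and put $k=-\min h$. Then $k>0$ by Assumption \ref{market}(3).

The payoff $h$ maximizes $\epsilon E[h']$ over all $h'\in Z_\pi$ with $h'\ge-k$. Indeed, a better $h'$ could be scaled down to have mean $E[h]$ and a smaller deviation. Now suppose that $h'\in Z_\pi$ has the same conditional mean as $h$ and a smaller value of $\Delta_{+\infty}(\cdot|\F)$ on, say, $A$. Then $h'>-k$ on $A$. For small $\tau$ of the right sign, the payoff $\one_A(h'+\tau z_0)+\one_{A^c}h$ contradicts the maximality of $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
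Sufficiency has just been proved. By Theorem \ref{t1}, it remains to exclude $\gamma=\pm\infty$. Let $\F=\sigma(A)$ with $0<P(A)<1$. Let $h_1$ take the values $2$ and $-1$ on two halves of $A$. Let $h_2$ take the values $\pm1$ on two halves of $A^c$. Let $h_3$ be normal with mean $1$ and variance $1$ given $A^c$. Each of them vanishes elsewhere. Then $r^f=1$ and $Z_\pi=\operatorname{span}\{h_1,h_2,h_3\}$ define an $\F$--market, with $z_0=h_1+h_3$.

A return with finite $\Delta_{+\infty}$ or finite $\Delta_{-\infty}$ does not involve $h_3$, so its mean determines the coefficient of $h_1$. Adding $h_2$ to $1+h_1$ changes neither the minimum nor the maximum. Hence $1+h_1+h_2$ is a frontier return for both types. But $1+h_1$ has the same conditional mean and is constant on $A^c$. So $1+h_1+h_2$ is not a conditional frontier return for any $D_\F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
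Sufficiency is contained in Theorem \ref{t2}. For necessity, fix $A\in\F$ with $0<P(A)<1$ and a uniform $U$ independent of $\F$. Put $\mathcal G=\sigma(A,U)$.

Consider a finite dimensional $\sigma(A)$--market with $r^f=1$ and $\mathcal G$--measurable payoffs. On each of $A$ and $A^c$, its payoffs are the linear combinations of finitely many linearly independent functions of $U$. Enlarge the market by allowing $\F$--measurable coefficients. By independence, $|||\cdot|||_p$ is on each of the two events a fixed norm of the coefficient vector. So the enlarged module is closed, its price map is continuous, and its elements in $L^p$ have coefficients in $L^p$. Independence also preserves Assumption \ref{market}. The operator $E[\cdot|\mathcal G]$ maps the returns in $L^p$ of the enlarged market to returns of the original one. It preserves the mean and, by Proposition \ref{known}(1), does not increase $D$. Hence frontier returns of the original market remain frontier returns of the enlarged one.

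Suppose that $D$ has elementary HR for $\F$, with conditional measure $D_\F$. Take $V$ and $z$ in Section \ref{s3} to be $\mathcal G$--measurable. Exhaust $V$ by a sequence of polytopes. On the $k$th polytope, $D_\F$ is bounded by its maximum $Y_k$ over the vertices. Choose $c_k>0$ with $\sum_kc_kY_k<\infty$ a.s., and put
\[
D_A(a)=E\Big[\one_A\,D_\F(a)\Big/\Big(1+\sum_kc_kY_k\Big)\Big]\qquad(a\in V).
\]
This function is finite and convex, and by independence it vanishes only at $0$. The enlargements of the markets in Lemma \ref{test} are elementary $\F$--markets. They give $D_\F(a+h)\ge D_\F(a)$ on $A$, and hence $D_A(a+h)\ge D_A(a)$, exactly where that proof needs it. So Propositions \ref{P1} and \ref{P2} hold for these $V$ and $z$, and likewise with $A$ and $A^c$ interchanged.

The second assertion of Proposition \ref{P1} and the assertion of Proposition \ref{P2} involve only $D$. By law invariance they hold for all events of probability $P(A)$ or $P(A^c)$, and for all $V$ and $z$. The proof of Theorem \ref{t1} now shows that $D$ is of some type $\gamma$. If $D$ has HR for $\F$, the enlargement of the market in the proof of Theorem \ref{t2}, built from $\mathcal G$--measurable payoffs, excludes $\gamma=\pm\infty$.
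\end{proof}

\begin{proof}[Proof of Corollary \ref{c}]
Suppose that $D$ is of type $\gamma$. Let $x_n=n\one_{S_n}$ with $P(S_n)=1/n$. Monotonicity gives $D(x_n)\le1$, whereas $\Delta_\gamma(x_n)\to\infty$ if $\gamma\in[-\infty,0]$. So $\gamma\in(0,+\infty]$, and (1) follows from Theorem \ref{t2} and Example \ref{risk}.

Next let $y_n=-n\one_{T_n}$ with $P(T_n)=n^{-2p}$. Then $y_n\to0$ in $L^p$, and $\Delta_\gamma(y_n)\to\infty$ for $\gamma\in(0,+\infty]$. So $D$ is not continuous on $L^p$, and hence not real valued. Together with Theorems \ref{t1} and \ref{t3}, this proves (2).

Finally, suppose that $D$ is positively homogeneous. If $\gamma$ were finite, any $x,x'\in\X$ with $D(x)=D(x')$ would satisfy $E[e^{-\lambda\gamma x}]=E[e^{-\lambda\gamma x'}]$ for all $\lambda>0$. They would then have the same law. This is impossible, since every nonzero element of $\X$ has a multiple of deviation $1$. So $\gamma=+\infty$, and homogeneity gives $D=\lambda\Delta_{+\infty}$ with $\lambda>0$. The bound $D(x_n)\le1$ gives $\lambda\le1$. Theorem \ref{t1} now yields (3).
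\end{proof}

\begin{thebibliography}{99}\small
\bibitem{A66} J. Acz\'el, Lectures on Functional Equations and Their Applications, Academic Press, 1966.
\bibitem{ADEH99} P. Artzner, F. Delbaen, J.-M. Eber, D. Heath, Coherent measures of risk, Math. Finance 9 (1999) 203--228.
\bibitem{BPS26} M. Beiglb\"ock, S. M. Pesenti, M. Sylvestre, Adapted law invariance and time-consistent dynamic risk measures, arXiv:2607.04392.
\bibitem{B95} D. E. Bell, Risk, return, and utility, Management Sci. 41 (1995) 23--30.
\bibitem{BKMS21} F. Bellini, P. Koch-Medina, C. Munari, G. Svindland, Law-invariant functionals on general spaces of random variables, SIAM J. Financial Math. 12 (2021) 318--341.
\bibitem{BDM24} E. Berton, A. Doldi, M. Maggis, On conditioning and consistency for nonlinear functionals, arXiv:2401.09054.
\bibitem{B40} F. Bohnenblust, An axiomatic characterization of $L_p$-spaces, Duke Math. J. 6 (1940) 627--640.
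\bibitem{C10} S. N. Cohen, What risk measures are time consistent for all filtrations?, arXiv:1007.0610.
\bibitem{Cs91} I. Csisz\'ar, Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems, Ann. Statist. 19 (1991) 2032--2066.
\bibitem{CLWZ12} X. Cui, D. Li, S. Wang, S. Zhu, Better than dynamic mean-variance: time inconsistency and free cash flow stream, Math. Finance 22 (2012) 346--378.
\bibitem{FS01} W. E. Ferson, A. F. Siegel, The efficient use of conditioning information in portfolios, J. Finance 56 (2001) 967--982.
\bibitem{FKV12} D. Filipovi\'c, M. Kupper, N. Vogelpoth, Approaches to conditional risk, SIAM J. Financial Math. 3 (2012) 402--432.
\bibitem{F14} H. F\"ollmer, Spatial risk measures and their local specification: the locally law-invariant case, Stat. Risk Model. 31 (2014) 79--101.
\bibitem{FS02} H. F\"ollmer, A. Schied, Convex measures of risk and trading constraints, Finance Stoch. 6 (2002) 429--447.
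\bibitem{FRG02} M. Frittelli, E. Rosazza Gianin, Putting order in risk measures, J. Banking Finance 26 (2002) 1473--1486.
\bibitem{Guo19} T. Guo, Optimization of conditional convex risk measures, arXiv preprint, October 2019.
\bibitem{HR87} L. P. Hansen, S. F. Richard, The role of conditioning information in deducing testable restrictions implied by dynamic asset pricing models, Econometrica 55 (1987) 587--613.
\bibitem{HW26} L. Hu, R. Wang, Jensen gaps and the decomposition principle, arXiv:2610.33786.
\bibitem{KR21} G. Kov\'a\v{c}ov\'a, B. Rudloff, Time consistency of the mean-risk problem, Oper. Res. 69 (2021) 1100--1117.
\bibitem{KS09} M. Kupper, W. Schachermayer, Representation results for law invariant time consistent functions, Math. Financ. Econ. 2 (2009) 189--210.
\bibitem{L65} C.-H. Ling, Representation of associative functions, Publ. Math. Debrecen 12 (1965) 189--212.
\bibitem{MMRT09} F. Maccheroni, M. Marinacci, A. Rustichini, M. Taboga, Portfolio selection with monotone mean-variance preferences, Math. Finance 19 (2009) 487--521.
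\bibitem{M52} H. Markowitz, Portfolio selection, J. Finance 7 (1952) 77--91.
\bibitem{MC77} A. Mas-Colell, The recoverability of consumers' preferences from market demand behavior, Econometrica 45 (1977) 1409--1430.
\bibitem{PS17} M. Pistorius, M. Stadje, On dynamic deviation measures and continuous-time portfolio optimization, Ann. Appl. Probab. 27 (2017) 3342--3384.
\bibitem{R70} R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.
\bibitem{RUZ06} R. T. Rockafellar, S. Uryasev, M. Zabarankin, Generalized deviations in risk analysis, Finance Stoch. 10 (2006) 51--74.
\bibitem{S18} M. Stadje, Representation results for law invariant recursive dynamic deviation measures and risk sharing, arXiv:1811.09615.
\end{thebibliography}

\end{document}
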